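\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{A two-station queue with general preparation and service times\\ in a stationary ergodic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the waiting time of a server who alternates between two stations, when preparation and service times have general distributions and are modulated by a stationary ergodic process. We give a necessary and sufficient condition for the waiting times, started from zero, to converge in distribution, and we express the limit as an alternating series. This removes the Markov, finite-state and mixed-Erlang assumptions from a theorem of Vlasiou, Adan and Boxma. If, given the environment, the preparation times are of phase type and independent of the service times, then the terms are finite matrix products. With at most $N$ phases and a finite mean preparation time $\e[B]$, the $L^1$ error after $k$ terms is at most $\rho_N^{k-1}\e[B]$ in every environment. The constant $\rho_N<1$ is explicit and best possible, and $1-\rho_N\sim\pi^2/(2N)$. A similar sharp bound holds when each preparation time is a phase-type set-up time plus an arbitrary L\'evy process evaluated at the previous, phase-type, service time.
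\end{abstract}

\section{Introduction}\label{s:intro}
Two stations, each with an unlimited supply of customers, share one server, who visits them in turn and serves one customer per visit. A customer has to be prepared before service. Preparation does not require the server and begins as soon as he leaves the station, so he may find it unfinished when he comes back. Write $B_n$ and $A_n$ for the preparation and service times of customer $n$, and $W_n$ for the time that the server waits for this customer. Then
\begin{equation}\label{recursion}
W_{n+1}=(X_n-W_n)^+,\qquad X_n=B_{n+1}-A_n,
\end{equation}
where $x^+=\max\{0,x\}$.

The recursion was introduced by Park, Park and Foley~\cite{park} for a picker who operates two carousels. For i.i.d.\ input it has been solved for phase-type preparation times~\cite{va05} and for polynomial distributions on a bounded interval~\cite{va07}. Vlasiou~\cite{v07} treats stability for general i.i.d.\ input, and shows that successive approximations of the steady-state distribution converge at least as fast as $\p[X_1>0]^k$. Vlasiou and Zwart~\cite{vz} derive time-dependent distributions; for exponential preparation times their formulas give the true rate, $\p[X_1>0]/2$.

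Dependent input was analysed by Vlasiou, Adan and Boxma~\cite{vab}. Their main result, \cite[Theorem~2]{vab}, gives the steady-state distribution under four assumptions: the input is modulated by a finite Markov chain; preparation and service times are independent given the chain; the preparation times are mixed-Erlang; and $\p[X_n<0]>0$. Later work replaces the coefficient $-1$ of $W_n$ by a random multiplier; see Boxma et al.~\cite{blmp} for i.i.d.\ input and Dimitriou~\cite{dim} for Markov-modulated input. When specialised to \eqref{recursion}, the results of \cite{dim} still require a finite chain and preparation times with rational transforms. In this paper we return to the two dependence structures of \cite{vab} and drop these restrictions.

In the first structure, the input is modulated by an arbitrary stationary ergodic process, which we call the environment. Theorem~\ref{th:general} needs none of the four assumptions. It says exactly when the waiting times, started from zero, have a limiting distribution, and gives that distribution as a series whose partial sums are alternately upper and lower bounds. For i.i.d.\ input with $\e[X_1^+]<\infty$ it also identifies the exact geometric rate of convergence. For general distributions the terms of the series are multiple integrals, and we do not claim a finite closed form. They become finite matrix products when, given the environment, the preparation times are of phase type and independent of the service times (Theorem~\ref{th:PH}). If there are at most $N$ phases and $\e[B_1]<\infty$, then the $L^1$ error after $k$ terms is at most $\rho_N^{k-1}\e[B_1]$, where
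\begin{equation}\label{eq:rho}
\rho_N=\text{the largest eigenvalue of }\ \Gamma_N=\biggl(2^{-N}\binom{N}{i+j+1}\biggr)_{0\leqslant i,j<N}.
\end{equation}
This is our principal estimate. The rate does not involve the service times, the phase-type parameters or any mixing property of the environment, and it cannot be improved. For a finite Markov chain and general distributions with finite means, not all degenerate, Theorem~\ref{th:Markov} gives the solution through an infinite linear system, together with an error bound for its truncations. In the setting of \cite[Theorem~2]{vab} a finite truncation is exact.

In the second structure, a preparation time contains a L\'evy process evaluated at the previous service time. Theorem~3 of \cite{vab} covers exponential service times, rational transforms and no modulation. Theorem~\ref{th:Levy} allows any L\'evy exponent and, for phase-type service and set-up times, gives a sharp rate under arbitrary stationary ergodic modulation.

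For Lindley's recursion, which has $+W_n$ in place of $-W_n$, stationary ergodic input is handled by the backward scheme of Loynes~\cite{loynes}. We use that scheme too, with the separation of even and odd iterates that is customary for decreasing recursions; see \cite{ab}, and \cite{ls} for related recursions in maximum weight matching. For i.i.d.\ input our partial sums are successive approximations of the kind studied in \cite{v07}. The rates come from viewing one step of \eqref{recursion} as a Hankel operator on $L^2(0,\infty)$ and showing that, among phase-type distributions of a given order, the Erlang distribution maximises its norm. Aldous and Shepp~\cite{as} and O'Cinneide~\cite{oc} proved that the Erlang distribution is extremal for the coefficient of variation and for the convex order. The functions whose expectations we must bound are not convex, and we rely instead on Nehari's theorem~\cite{nehari}.

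Section~\ref{s:mod} is devoted to the first structure. It treats general distributions in Section~\ref{ss:general}, phase-type distributions in Section~\ref{ss:PH} and Markov chains in Section~\ref{ss:Markov}, and ends with examples. Section~\ref{s:Levy} deals with the second structure.

\section{Dependencies through a stationary environment}\label{s:mod}
Let $Z=\{Z_n\}_{n\in\mathbb Z}$ be a stationary ergodic process with values in a Polish space. Given $Z$, the pairs $(A_n,B_{n+1})$ are independent, and the law of the $n$-th pair is a fixed measurable function of $(Z_n,Z_{n+1})$. The two members of a pair may be dependent. We write $\p_Z$ and $\e_Z$ for probability and expectation given $Z$. The sequence $\{(Z_n,X_n)\}$ is stationary and ergodic, since it can be generated from $Z$ and an independent i.i.d.\ sequence. The setting includes the stationary version of any finite irreducible Markov chain, periodic or not. It also includes every stationary ergodic input, as one sees by taking $Z_n=(A_n,B_n)$.

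We need some notation. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of the real space $L^2=L^2(0,\infty)$. Functions on $(0,\infty)$ are extended by zero to the real line, and $\hat f$ is the Laplace transform of $f$. To a real random variable $X$ we attach
\[
g_X(x)=\p[X>x],\qquad H_Xf(x)=\e[f(X-x)],\qquad x>0.
\]
Thus $H_X=\e[J_X]$, where $J_af(x)=f(a-x)$ is the reflection of the interval $(0,a)$. The operator $H_X$ acts on bounded functions and on $L^2$. It preserves positivity and equality almost everywhere, it equals $H_{X^+}$, and on $L^2$ it is self-adjoint with norm at most one. Fubini's theorem and Fourier inversion give
\begin{align}
\int_0^\infty H_Xf(x)\dd x&=\int_0^\infty g_X(x)f(x)\dd x, && f\geqslant0,\label{eq:int}\\
\langle H_Xf_1,f_2\rangle=\e[(f_1*f_2)(X)]&=\frac1{2\pi}\int_{\mathbb R}\hat f_1(\ii\xi)\hat f_2(\ii\xi)\,\e[\ex^{\ii\xi X}]\dd\xi, && f_1,f_2\in L^2.\label{eq:form}
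\end{align}
If $Y\geqslant0$ is independent of $X$, then $g_X(x)-H_Xg_Y(x)=\p[X>x,\ X-Y\geqslant x]$. Hence, for all $x>0$ outside the countable set of atoms of $X-Y$,
\begin{equation}\label{eq:step}
\p[(X-Y)^+>x]=g_X(x)-H_Xg_Y(x).
\end{equation}

For $\mu>0$, the Laguerre functions $\ell_0,\ell_1,\ldots$ with rate $\mu$ are defined by
\[
\hat\ell_n(s)=\frac{\sqrt{2\mu}}{\mu+s}\,\zeta(s)^n,\qquad \zeta(s)=\frac{\mu-s}{\mu+s}.
\]
They form an orthonormal basis of $L^2$, and the first $L$ of them have the same span as the functions $x^n\ex^{-\mu x}$, $0\leqslant n<L$. By \eqref{eq:form},
\begin{equation}\label{eq:h}
\langle H_X\ell_m,\ell_n\rangle=h_{m+n+1},\qquad\text{where}\quad h_n=\int_{\mathbb R}\zeta(\ii\xi)^n\,\e[\ex^{\ii\xi X}]\,\frac{\mu\dd\xi}{\pi(\mu^2+\xi^2)}.
\end{equation}

The following lemma determines $1-\|H_X\|$ up to a universal factor. Let $X'$ be an independent copy of $X$, and put $\eta=|X^+-X'^+|/\max\{X^+,X'^+\}$, with $\eta=1$ if the denominator vanishes.

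\begin{lemma}\label{lem:norm}
For every $X$ and every $b>0$,
\begin{equation}\label{eq:two}
\|H_X\|^2\leqslant\e\Bigl[\cos\frac{\pi\eta}{1+2\eta}\Bigr],\qquad
1-\|H_X\|\leqslant\e\Bigl[\min\Bigl\{1,\frac{\pi^2}{2}\Bigl(\frac{X^+}{b}-1\Bigr)^2\Bigr\}\Bigr].
\end{equation}
Consequently $\frac14\e[\eta^2]\leqslant1-\|H_X\|\leqslant11\,\e[\eta^2]$. In particular, $\|H_X\|=1$ if and only if $X$ is a positive constant.
\end{lemma}

\begin{proof}
We may assume that $X\geqslant0$. We have $\|H_Xf\|^2=\e\langle J_Xf,J_{X'}f\rangle$, and for $0<a<b$,
\[
\langle J_af,J_bf\rangle=\int_0^af(y)f(y+b-a)\dd y.
\]
Split $(0,b)$ into arithmetic progressions with difference $b-a$. Each has at most $q=\lceil b/(b-a)\rceil$ points. The largest eigenvalue of a path on $q$ vertices is $2\cos\frac{\pi}{q+1}$, so that $\sum_{i<q}x_ix_{i+1}\leqslant\cos\frac{\pi}{q+1}\sum_{i\leqslant q}x_i^2$. Integration over the progressions gives $\langle J_af,J_bf\rangle\leqslant\cos\frac{\pi}{q+1}\,\|f\|^2$. With $\eta=(b-a)/b$ we have $q+1\leqslant2+1/\eta$, and therefore $\langle J_af,J_bf\rangle\leqslant\cos\frac{\pi\eta}{1+2\eta}\,\|f\|^2$. This bound is trivial if $a=0$ or $a=b$. The first inequality in \eqref{eq:two} follows.

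Next let $f(x)=\sqrt{2/b}\,\sin(\pi x/b)$ on $(0,b)$ and $f=0$ elsewhere. Then $\|f\|=1$, $\|f'\|=\pi/b$ and $f(x)=f(b-x)$. Thus
\[
(f*f)(a)=1-\frac12\int_{\mathbb R}\bigl(f(x+b-a)-f(x)\bigr)^2\dd x\geqslant1-\frac{\pi^2}{2}\Bigl(\frac ab-1\Bigr)^2.
\]
As $f*f\geqslant0$ and $\|H_X\|\geqslant\e[(f*f)(X)]$, the second inequality follows.

On $[0,\pi/3]$ we have $1-\cos t\geqslant9t^2/(2\pi^2)$, and $\pi\eta/(1+2\eta)$ lies in $[\pi\eta/3,\pi/3]$. So $\|H_X\|^2\leqslant1-\e[\eta^2]/2$, whence $\|H_X\|\leqslant1-\e[\eta^2]/4$. Finally, if $X'>0$ and $y=\frac{\pi}{\sqrt2}|X/X'-1|$, then
\[
\min\{1,y\}\leqslant\eta+(1-\eta)y\leqslant(1+\pi/\sqrt2)\,\eta\leqslant\sqrt{11}\,\eta.
\]
Average the second inequality in \eqref{eq:two} over $b=X'$, using $1-\|H_X\|\leqslant1=\eta^2$ when $X'=0$. This gives $1-\|H_X\|\leqslant11\,\e[\eta^2]$.
\end{proof}

\subsection{General preparation times}\label{ss:general}
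Let $g_n$ and $H_n$ be the tail and the operator attached to the conditional law of $X_n$ given $Z$. Define
\[
T_0=g_{-1},\qquad T_k=H_{-1}H_{-2}\cdots H_{-k}\,g_{-k-1},\quad k\geqslant1.
\]
By a \emph{stationary sequence} we shall mean one that is obtained by evaluating a fixed measurable function at the successive shifts of $\{(Z_n,X_n)\}$. We call the input \emph{rigid} if there are a constant $\delta>0$ and a stationary sequence $U_n\geqslant0$ such that
\[
X_n=\delta+U_n+U_{n+1}\qquad\text{almost surely.}
\]
A rigid input is bounded away from zero, so the condition $\p[X_n<0]>0$ of \cite{vab} rules it out. The next theorem shows that rigidity is the only obstacle to convergence.

\begin{theorem}[General preparation times]\label{th:general}
\leavevmode
\begin{enumerate}
\item[(i)] The waiting times with $W_1=0$ converge in distribution if and only if the input is not rigid. In that case \eqref{recursion} has a unique stationary solution $\{W_n^*\}$, and $W_n-W_n^*\to0$ almost surely for every $W_1\geqslant0$. The input is not rigid if, with positive probability, the conditional law of $X_0$ given $Z$ is not a point mass in $(0,\infty)$.
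\item[(ii)] Suppose that the input is not rigid, and put $W=W_0^*$. Almost surely, for almost all $x>0$,
\begin{equation}\label{eq:series}
\p_Z[W>x]=\sum_{k=0}^\infty(-1)^kT_k(x),
\end{equation}
and $T_k(x)$ decreases to zero. Likewise, $\p[W>x]=\sum_k(-1)^k\e[T_k(x)]$ for almost all $x>0$.
\item[(iii)] Suppose in addition that $\e[X_0^+]<\infty$. The truncation error
\[
e_k=\int_0^\infty\Bigl|\p[W>x]-\sum_{j<k}(-1)^j\e[T_j(x)]\Bigr|\dd x
\]
equals $|\e[W_{k+1}]-\e[W]|$, where $W_1=0$. If $\|H_0\|\leqslant\rho$ almost surely, then
\begin{equation}\label{eq:error}
e_k\leqslant\rho^{k-1}\,\e[X_0^+],\qquad k\geqslant1.
\end{equation}
If $Z$ is constant, so that the $X_n$ are i.i.d., then $e_k^{1/k}\to\|H_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $n\in\mathbb Z$ put $W_n^{(0)}=0$ and $W_{n+1}^{(k+1)}=(X_n-W_n^{(k)})^+$. Let $I_n^{(k)}$ be the closed interval with endpoints $W_n^{(k)}$ and $W_n^{(k+1)}$. The map $w\mapsto(X_n-w)^+$ is non-increasing, does not increase distances, and maps $I_n^{(k)}$ onto $I_{n+1}^{(k+1)}$. Since $I_n^{(1)}\subset I_n^{(0)}=[0,X_{n-1}^+]$, induction shows that the intervals $I_n^{(k)}$ are nested in $k$, and that the endpoint with the even index is the lower one. They shrink to an interval $[\underline W_n,\overline W_n]$ whose endpoints form stationary sequences with
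\begin{equation}\label{eq:pair}
\overline W_{n+1}=(X_n-\underline W_n)^+,\qquad\underline W_{n+1}=(X_n-\overline W_n)^+.
\end{equation}
The length $\overline W_n-\underline W_n$ is stationary and non-increasing in $n$. It is therefore independent of $n$, and by ergodicity it equals a constant $\Delta$.

If $\Delta>0$, then \eqref{eq:pair} can preserve the length only if $X_n\geqslant\overline W_n$. Hence $X_n=\overline W_n+\underline W_{n+1}=\Delta+\underline W_n+\underline W_{n+1}$, and the input is rigid. Conversely, let the input be rigid. Then $w\leqslant U_n$ implies $(X_n-w)^+\geqslant U_{n+1}+\delta$, and $w\geqslant U_n+\delta$ implies $(X_n-w)^+\leqslant U_{n+1}$. By induction, $W_n^{(2k)}\leqslant U_n$ and $W_n^{(2k+1)}\geqslant U_n+\delta$, so $\Delta\geqslant\delta$.

If $W_1=0$, then $W_{k+1}=W_{k+1}^{(k)}$ is distributed as $W_0^{(k)}$. Along even and odd $k$ the limits are the laws of $\underline W_0$ and $\underline W_0+\Delta$, which agree exactly when $\Delta=0$. In that case $W_n^*=\underline W_n$ is a stationary solution. For any $W_1\geqslant0$ we have $W_2\in I_2^{(0)}$, so both $W_{k+2}$ and $W_{k+2}^*$ belong to $I_{k+2}^{(k)}$. The length of this interval is non-increasing in $k$ and tends to zero in probability, hence almost surely. Uniqueness follows, because a stationary sequence that tends to zero vanishes.

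For the last assertion of (i), let $v_n(x)=\p_Z[\underline W_n\leqslant x<\overline W_n]$. Given $Z$, the variables $\underline W_n$ and $\overline W_n$ are independent of $X_n$, so \eqref{eq:step} and \eqref{eq:pair} give $v_1=H_0v_0$. Moreover, $0\leqslant v_0\leqslant1$ and $\int v_0=\Delta$. If $\Delta>0$, then $0<\|v_0\|\leqslant\sqrt\Delta$, and
\[
\e\|v_0\|=\e\|v_1\|\leqslant\e\bigl[\|H_0\|\,\|v_0\|\bigr]
\]
forces $\|H_0\|=1$ almost surely. Now apply Lemma~\ref{lem:norm}.

(ii) Repeated use of \eqref{eq:step} under $\p_Z$ gives, for almost all $x$,
\begin{equation}\label{eq:partial}
\p_Z[W_0^{(k)}>x]=\sum_{j<k}(-1)^jT_j(x),\qquad\text{and hence}\qquad T_k(x)=\p_Z[x\in I_0^{(k)}].
\end{equation}
The intervals decrease to the point $W$, which proves \eqref{eq:series} and the monotonicity. The partial sums lie in $[0,1]$, so we may take expectations.

(iii) Let $d_k=\e\int_0^\infty T_k(x)\dd x$ be the mean length of $I_0^{(k)}$. The sign of $W_0^{(k)}-W$ is fixed by the parity of $k$. So \eqref{eq:partial} gives $e_k=\e|W_0^{(k)}-W|=|\e[W_{k+1}]-\e[W]|$ and $e_k+e_{k+1}=d_k$. Also $e_{k+1}=\e|W_1^{(k+1)}-W_1^*|\leqslant e_k$, and thus
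\begin{equation}\label{eq:de}
d_k/2\leqslant e_k\leqslant d_k.
\end{equation}
For $k\geqslant1$ we use \eqref{eq:int}, the Cauchy--Schwarz inequality, stationarity and $g_0^2\leqslant g_0$ to obtain
\begin{equation}\label{eq:d}
d_k=\e\langle g_{-1},H_{-2}\cdots H_{-k}\,g_{-k-1}\rangle\leqslant\rho^{k-1}\e\bigl[\|g_{-1}\|\,\|g_{-k-1}\|\bigr]\leqslant\rho^{k-1}\e\|g_0\|^2\leqslant\rho^{k-1}\e[X_0^+].
\end{equation}
This proves \eqref{eq:error}.

Finally, let $Z$ be constant and write $H$ and $g$ for $H_0$ and $g_0$. We may assume that $g\neq0$. We have $d_{2k+1}=\|H^kg\|^2$. If $\|f\|=1$ and $|f|\leqslant Cg$ for some constant $C$, then
\[
\|Hf\|^k\leqslant\|H^kf\|\leqslant C\|H^kg\|.
\]
The first inequality is Jensen's inequality for the spectral measure of $f$, and the second follows from positivity. Such $f$ are dense in the unit sphere of $L^2(\{g>0\})$, and by \eqref{eq:int} $H$ annihilates the functions supported on $\{g=0\}$. Hence $\liminf\|H^kg\|^{1/k}\geqslant\|H\|$. Since $d_k$ is monotone, this and \eqref{eq:d} give $d_k^{1/k}\to\|H\|$, and \eqref{eq:de} completes the proof.
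\end{proof}

Tails are right-continuous, so \eqref{eq:series} determines the whole distribution, including its mass at zero. For i.i.d.\ input the rate satisfies $\|H_0\|\leqslant\p[X_0>0]$, because $J_a=0$ for $a\leqslant0$. Unlike the constant $\p[X_0>0]$ of \cite{v07}, it is smaller than one whenever $X_0$ is not a positive constant.

The theorem also bounds the influence of dependence at long lags.

\begin{corollary}\label{cor:memory}
Suppose that two models differ only in their environments, and that $(Z_0,\ldots,Z_{k+1})$ has the same law in both, for some $k\geqslant1$. If $\e[X_0^+]<\infty$ and $\|H_0\|\leqslant\rho<1$ almost surely, then their steady-state waiting times $W$ and $\widetilde W$ satisfy
\[
\int_0^\infty\bigl|\p[W>x]-\p[\widetilde W>x]\bigr|\dd x\leqslant\rho^{k-1}\e[X_0^+].
\]
\end{corollary}

\begin{proof}
The functions $\e[T_0],\ldots,\e[T_k]$ are the same in both models. So both tails lie between the same two consecutive partial sums, whose $L^1$ distance is $d_k$. Now use \eqref{eq:d}.
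\end{proof}

\subsection{Phase-type preparation times}\label{ss:PH}
A distribution is of phase type with order $N$ if its tail is $\kappa\,\ex^{Sx}\one$, where $S$ is the subgenerator of a Markov process on $N$ transient states, $\kappa$ is a substochastic row vector and $\one$ is a column of ones. An atom at zero is allowed, and the point mass at zero has order $0$. Before stating the theorem we bound $\|H_X\|$ on a class that contains these distributions.

Call a random variable $Y\geqslant0$ a \emph{stage} if its transform $\beta(s)=\e[\ex^{-sY}]$ satisfies
\begin{equation}\label{eq:stage}
|2\beta(s)-1|\leqslant1\qquad\text{for }\re(s)>0.
\end{equation}
By the maximum principle such a $\beta$ has no zeros in this half-plane, so \eqref{eq:stage} is equivalent to $\re(1/\beta(s))\geqslant1$. Exponential variables and the constant $0$ are stages. Let $\cS_N$ be the set of mixtures of laws of $Y_1+\cdots+Y_N-V$, where the $Y_i$ are stages, $V\geqslant0$, and all these variables are independent. Clearly $\cS_N\subset\cS_{N+1}$, and the convolution of laws in $\cS_N$ and $\cS_K$ belongs to $\cS_{N+K}$.

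\begin{lemma}\label{lem:extremal}
Let $N\geqslant1$. If the law of $X$ is in $\cS_N$, then $\|H_X\|\leqslant\rho_N$. Equality holds if $X$ is Erlang distributed with $N$ phases.
\end{lemma}

\begin{proof}
Put $b(z)=\bigl(\frac{1+z}2\bigr)^N=\sum_nb_nz^n$. The infinite matrix $(b_{m+n+1})_{m,n\geqslant0}$ is $\Gamma_N$ bordered by zeros. It is symmetric with non-negative entries, so its norm is $\rho_N$. If $X$ is Erlang with $N$ phases of rate $\mu$, then $\e[\ex^{\ii\xi X}]=b\bigl(\overline{\zeta(\ii\xi)}\bigr)$. The map $\xi\mapsto\zeta(\ii\xi)$ carries the Cauchy measure in \eqref{eq:h} to the uniform measure on the unit circle. Thus $h_n=b_n$ and $\|H_X\|=\rho_N$.

We turn to the inequality. The operator of a mixture is the mixture of the operators. Also, for $v\geqslant0$ we have $\langle H_{Y-v}f_1,f_2\rangle=\langle H_Y(f_1(\cdot-v)),f_2\rangle$, and the shift to the right is an isometry of $L^2$. We may therefore assume that $X=Y_1+\cdots+Y_N$, and that the stages are not all zero. Let $\beta_i$ be the transform of $Y_i$, and let $\beta=\beta_1\cdots\beta_N$.

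Nehari's theorem (\cite{nehari}; see also \cite[Chapter~1]{peller}) states that if a Hankel matrix $(b_{m+n+1})_{m,n\geqslant0}$ has norm $\rho$ on $\ell^2$, then there is a function on the unit circle, essentially bounded by $\rho$, whose $n$-th Fourier coefficient is $b_n$ for all $n\geqslant1$. The Poisson integral of this function has the form $b(z)+F(\bar z)$, with $F$ analytic in the unit disc. Hence
\begin{equation}\label{eq:nehari}
|b(z)+F(\bar z)|\leqslant\rho_N,\qquad|z|<1,
\end{equation}
and in particular $F$ is bounded.

Let $\Theta$ be uniformly distributed on the simplex $\{\theta\in[0,1]^N:\sum_i\theta_i=1\}$. For $\re(w_i)>0$, the substitution $t=r\theta$ gives Feynman's formula
\[
\prod_{i=1}^N\frac1{w_i}=\int_{(0,\infty)^N}\ex^{-\sum_iw_it_i}\dd t=\e\Bigl[\Bigl(\sum_{i=1}^N\Theta_iw_i\Bigr)^{-N}\Bigr].
\]
Taking $w_i=1/\beta_i(s)$, we find that for $\re(s)>0$,
\[
\beta(s)=\e\bigl[b(z_\Theta(s))\bigr],\qquad\text{where}\quad z_\Theta(s)=\frac{2}{\sum_i\Theta_i/\beta_i(s)}-1.
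\]
Each $\re(1/\beta_i)$ is at least one. If $Y_i$ is not identically zero, the inequality is strict for real $s>0$, and so throughout the open half-plane, by the minimum principle. Thus, almost surely, $z_\Theta$ maps this half-plane analytically into the open unit disc. Moreover $z_\Theta(\bar s)=\overline{z_\Theta(s)}$. The function $\gamma(s)=\e[F(z_\Theta(s))]$ is therefore bounded and analytic. Substituting $z=z_\Theta(s)$ in \eqref{eq:nehari} and averaging gives $|\beta(s)+\gamma(\bar s)|\leqslant\rho_N$. Passing to boundary values, we get
\begin{equation}\label{eq:symbol}
\bigl|\e[\ex^{\ii\xi X}]+\gamma(\ii\xi)\bigr|\leqslant\rho_N\qquad\text{for almost all }\xi\in\mathbb R.
\end{equation}

Let $f_1,f_2\in L^2$. By the Paley--Wiener theorem, $\gamma\hat f_2=\hat f_3$ for a square-integrable function $f_3$ supported on $(0,\infty)$. Hence $\int_{\mathbb R}(\hat f_1\hat f_2\gamma)(\ii\xi)\dd\xi=2\pi(f_1*f_3)(0)=0$. We may thus add $\gamma(\ii\xi)$ to $\e[\ex^{\ii\xi X}]$ in \eqref{eq:form}. Then \eqref{eq:symbol}, the Cauchy--Schwarz inequality and Plancherel's identity give $|\langle H_Xf_1,f_2\rangle|\leqslant\rho_N\|f_1\|\,\|f_2\|$.
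\end{proof}

The next lemma is a form of the classical last-exit decomposition of a Markov process.

\begin{lemma}\label{lem:PH}
A phase-type distribution of order at most $N$ is a mixture of distributions with transforms $\prod_{i=1}^N(1+\varphi_i(s))^{-1}$, where each $\varphi_i$ is the Laplace exponent of a subordinator, possibly zero. In particular, it belongs to $\cS_N$.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. By conditioning, we may assume that the Markov process starts in a fixed transient state, which it leaves at rate $q$. Let $r(s)$ be the defective transform of the time from leaving this state until returning to it, and let $r=r(0)<1$. Let $\tilde\beta(s)$ be the transform of the time from leaving it until absorption, conditional on no return. The conditioned process is Markov, being a Doob transform, and has at most $N-1$ transient states. So the induction hypothesis applies to $\tilde\beta$. The transform $\beta$ of the absorption time satisfies $\beta(s)=\frac{q}{q+s}\bigl(r(s)\beta(s)+(1-r)\tilde\beta(s)\bigr)$, that is,
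\[
\beta(s)=\frac{\tilde\beta(s)}{1+\varphi(s)},\qquad\varphi(s)=\frac{s}{q(1-r)}+\frac{r-r(s)}{1-r}.
\]
Here $\varphi$ is the exponent of a drift plus a compound Poisson process. The last assertion holds because $\re\,\varphi_i(s)\geqslant0$ for $\re(s)>0$.
\end{proof}

Suppose now that, given $Z$, the variables $A_{n-1}\geqslant0$ and $B_n$ are independent, and that
\begin{equation}\label{eq:PH}
\p_Z[B_n>x]=\kappa_n\ex^{S_nx}\one,
\end{equation}
where the phase-type representation $(\kappa_n,S_n)$, including its order, is a measurable function of $Z_n$. The service times have arbitrary distributions. Put $a_n=\kappa_n\e_Z[\ex^{S_nA_{n-1}}]$, and let $R_n$ be the solution of the Sylvester equation
\begin{equation}\label{eq:sylvester}
S_{n-1}R_n+R_nS_n=\one a_nS_n.
\end{equation}
It exists and is unique, since all eigenvalues of $S_{n-1}$ and $S_n$ have negative real parts.

\begin{theorem}[Phase-type preparation times]\label{th:PH}
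Under these assumptions the input is not rigid. Given $Z$, the waiting time $W$ is of phase type, with
\begin{equation}\label{eq:PHsol}
\p_Z[W>x]=c\,\ex^{S_0x}\one,\quad x\geqslant0,\qquad c=\sum_{k=0}^\infty(-1)^ka_{-k}R_{-k+1}\cdots R_{-1}R_0.
\end{equation}
The term with index $k$ in \eqref{eq:PHsol} gives the term with index $k$ in \eqref{eq:series}. If all orders are at most $N$ and $\e[B_0]<\infty$, then $\|H_0\|\leqslant\rho_N$ and
\begin{equation}\label{eq:main}
e_k\leqslant\rho_N^{k-1}\,\e[B_0],\qquad k\geqslant1.
\end{equation}
The rate is best possible: $e_k^{1/k}\to\rho_N$ for i.i.d.\ Erlang preparation times with $N$ phases and zero service times. Finally, $0<1-\rho_N\leqslant\pi^2/(2N)$, and $N(1-\rho_N)\to\pi^2/2$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The tail $g_{n-1}(x)=a_n\ex^{S_nx}\one$ is continuous on $(0,\infty)$, so the input is not rigid, by Theorem~\ref{th:general}(i). Define $c_n^{(0)}=0$ and $c_n^{(k+1)}=a_n\e_Z[\exp(S_nW_{n-1}^{(k)})]$. By \eqref{eq:PH} and conditional independence,
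\[
\p_Z[W_n^{(k)}>x]=c_n^{(k)}\ex^{S_nx}\one,\qquad x\geqslant0.
\]
Since $\ex^{Sw}=I+\int_0^wS\ex^{Sy}\dd y$, it follows that
\[
c_n^{(k+1)}=a_n+c_{n-1}^{(k)}\int_0^\infty\ex^{S_{n-1}y}\,\one a_nS_n\,\ex^{S_ny}\dd y=a_n-c_{n-1}^{(k)}R_n.
\]
For the last step, integrate the derivative of the integrand to see that minus the integral solves \eqref{eq:sylvester}. So $c_0^{(k)}$ is the sum of the first $k$ terms of the series in \eqref{eq:PHsol}. As $W_{-1}^{(k)}\to W_{-1}^*$, bounded convergence gives $c_0^{(k)}\to c=a_0\e_Z[\exp(S_0W_{-1}^*)]$, and $\p_Z[W>x]=c\,\ex^{S_0x}\one$. This proves \eqref{eq:PHsol}, and \eqref{eq:partial} identifies the terms.

If the orders are at most $N$, then the conditional law of $X_0=B_1-A_0$ lies in $\cS_N$, by Lemma~\ref{lem:PH}. Lemma~\ref{lem:extremal} and Theorem~\ref{th:general}(iii) now give both \eqref{eq:main} and its sharpness.

It remains to apply Lemma~\ref{lem:norm} to an Erlang variable $X$ with $N$ phases. This variable is not constant, so $\rho_N<1$. The second inequality in \eqref{eq:two}, with $b=\e[X]$, gives $1-\rho_N\leqslant\pi^2/(2N)$. By the central limit theorem, $\sqrt N\eta$ converges in distribution to $|G|$, where $G$ is centred normal with variance $2$. The first inequality in \eqref{eq:two} and Fatou's lemma then give
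\[
\liminf_{N\to\infty}2N(1-\rho_N)\geqslant\liminf_{N\to\infty}N(1-\rho_N^2)\geqslant\tfrac12\pi^2\,\e[G^2]=\pi^2.\qedhere
\]
\end{proof}

The first few rates are $\rho_1=1/2$, $\rho_2=(1+\sqrt2)/4\approx0.604$, $\rho_3\approx0.661$ and $\rho_4\approx0.700$. Nothing comparable holds for Lindley's recursion, where even the M/M/1 queue converges arbitrarily slowly as the load approaches one.

\begin{remark}[Heavy tails]
The proof of \eqref{eq:main} uses phase-type structure only to place the conditional law of $B_n$ in $\cS_N$. The class $\cS_1$ contains every distribution with a completely monotone density, such as the Pareto (Lomax) distributions and the Weibull distributions with shape parameter at most one. For such preparation times, conditionally independent of the service times and with $\e[B_0]<\infty$, we have $e_k\leqslant2^{1-k}\e[B_0]$ in every environment.
\end{remark}

\subsection{Modulation by a Markov chain}\label{ss:Markov}
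Let $Z$ be an irreducible Markov chain on $\{1,\ldots,M\}$, with transition matrix $\mathbf P=(p_{i,j})$ and stationary distribution $(\varpi_j)$. We return to general distributions. For $p_{i,j}>0$, let $X_{i,j}$ be distributed as $X_0$ given $(Z_0,Z_1)=(i,j)$, and let $g_{i,j}$ and $H_{i,j}$ be its tail and its operator. Terms with $p_{i,j}=0$ are read as zero. We seek the functions $u_j(x)=\p[W>x,\ Z_0=j]$.

We expand them in Laguerre functions, a familiar device for convolution equations~\cite{kn}. Choose any rates $\mu_j>0$, and let $\ell_{j,n}$ be the Laguerre functions with rate $\mu_j$. For $L\geqslant1$, let $\cV_j$ be the span of $\ell_{j,0},\ldots,\ell_{j,L-1}$. Define a matrix $\mathbf Q$ and a row vector $\varepsilon$ by
\[
Q_{i,j}=p_{i,j}\|H_{i,j}\|,\qquad\varepsilon_j=\sum_{i=1}^M\varpi_ip_{i,j}\,\mathrm{dist}(g_{i,j},\cV_j),
\]
where the distance is taken in $L^2$.

\begin{theorem}[Markov modulation]\label{th:Markov}
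Suppose that $\e[X_0^+]<\infty$ and that at least one $X_{i,j}$ is not a positive constant. Then $u_j=\sum_{n\geqslant0}c_{j,n}\ell_{j,n}$ in $L^2$, where $(c_{j,n})$ is the unique square-summable solution of
\begin{equation}\label{eq:system}
c_{j,n}+\sum_{i=1}^M\sum_{m\geqslant0}p_{i,j}\,\e[(\ell_{i,m}*\ell_{j,n})(X_{i,j})]\,c_{i,m}=\sum_{i=1}^M\varpi_ip_{i,j}\langle g_{i,j},\ell_{j,n}\rangle.
\end{equation}
For every $L$, the system restricted to $m,n<L$ is non-singular. The functions $u_j^L\in\cV_j$ formed from its solution satisfy
\begin{equation}\label{eq:galerkin}
\|u_j-u_j^L\|\leqslant\bigl(\varepsilon(I-\mathbf Q)^{-1}\bigr)_j,
\end{equation}
and the right-hand side tends to zero as $L\to\infty$.
\end{theorem}

\begin{proof}
The input is not rigid, by Theorem~\ref{th:general}(i). The functions $g_{i,j}$ and $u_j$ are bounded and integrable, so they lie in $L^2$. Given $Z_0$, the variable $W$ is independent of $(Z_1,X_0)$. Together with \eqref{eq:step}, this gives
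\begin{equation}\label{eq:u}
u_j=\sum_ip_{i,j}\,\e[g_{i,j}(\cdot+W)\,;Z_0=i]=\sum_ip_{i,j}\bigl(\varpi_ig_{i,j}-H_{i,j}u_i\bigr).
\end{equation}
By \eqref{eq:form}, the system \eqref{eq:system} is this equation written in coordinates. If $\Pi_j$ is the orthogonal projection onto $\cV_j$, then the restricted system reads $u_j^L=\Pi_j\sum_ip_{i,j}(\varpi_ig_{i,j}-H_{i,j}u_i^L)$.

By Lemma~\ref{lem:norm}, $0\leqslant\mathbf Q\leqslant\mathbf P$ entrywise and $\mathbf Q\neq\mathbf P$. As $\mathbf P$ is irreducible, the spectral radius of $\mathbf Q$ is less than one. If $(f_j)$ solves the homogeneous version of either system, then the row vector $y=(\|f_j\|)$ satisfies $y\leqslant y\mathbf Q$, so $y=0$. This proves uniqueness and non-singularity. Next,
\[
u_j-u_j^L=(I-\Pi_j)u_j-\Pi_j\sum_ip_{i,j}H_{i,j}(u_i-u_i^L).
\]
For $w\geqslant0$, the shift $f\mapsto f(\cdot+w)$ is a contraction of $L^2$ that maps $\cV_j$ into itself. It cannot increase the distance to $\cV_j$, so the first equality in \eqref{eq:u} gives $\|(I-\Pi_j)u_j\|\leqslant\varepsilon_j$. Hence $y=(\|u_j-u_j^L\|)$ satisfies $y\leqslant\varepsilon+y\mathbf Q$, and iteration gives \eqref{eq:galerkin}. Finally, $\varepsilon\to0$ because the Laguerre functions are complete.
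\end{proof}

In the setting of \cite[Theorem~2]{vab}, the preparation time in state $j$ is a mixture of Erlang distributions with rate $\mu_j$ and at most $N$ phases. Take $L=N$. The tail of the preparation time then lies in $\cV_j$, and so does $g_{i,j}$, which is an average of its shifts. Thus $\varepsilon=0$, and the restricted system, which has $MN$ unknowns, gives the exact distribution found in \cite{vab}.

\begin{remark}[The finite system]
Let $Z$ be a finite irreducible Markov chain in Theorem~\ref{th:PH}, with orders at most $N$. Write $S_j$ for the subgenerator in state $j$, and $a_{i,j}$ and $R_{i,j}$ for the values of $a_1$ and $R_1$ when $(Z_0,Z_1)=(i,j)$. By \eqref{eq:u}, $u_j(x)=c_j\ex^{S_jx}\one$ with $c_j=\sum_ip_{i,j}a_{i,j}\e[\ex^{S_jW};Z_0=i]$. The computation in the proof of Theorem~\ref{th:PH} then gives
\[
c_j+\sum_ip_{i,j}\,c_iR_{i,j}=\sum_i\varpi_ip_{i,j}\,a_{i,j}.
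\]
Finite systems for such models also appear in \cite{vab,dim}. We can add that the block matrix $(p_{i,j}R_{i,j})$ has spectral radius at most $\rho_N$, whatever $M$ and $\mathbf P$ are. Indeed, let $\lambda v_j=\sum_ip_{i,j}v_iR_{i,j}$ with $|\lambda|>\rho_N$, and put $f_j(x)=v_j\ex^{S_jx}\one$. We have
\[
v_iR_{i,j}=-\int_0^\infty f_i(y)\,a_{i,j}S_j\ex^{S_jy}\dd y,
\]
and $-a_{i,j}S_j\ex^{S_jx}\one$ is the density of $X_{i,j}$ on $(0,\infty)$. So $\lambda f_j=\sum_ip_{i,j}H_{i,j}f_i$. Summing the norms over $j$ shows that all $f_j$ vanish. Then all $v_iR_{i,j}$ vanish, and $v=0$.
\end{remark}

\subsection{Examples}\label{ss:examples}
In both examples $Z_n\in\{0,1\}$, and customer $n$ needs no preparation if $Z_n=0$. We write $q_k=\p[Z_0=\cdots=Z_k=1]$.

\medskip\noindent
\textbf{First example.} Let $B_n$ be exponential with rate $\mu$ if $Z_n=1$. Let the service times be i.i.d.\ and independent of everything else, and put $a=\e[\ex^{-\mu A_0}]$. We can take $S_n=-\mu$ and $\kappa_n=Z_n$, so that $a_n=aZ_n$ and $R_n=aZ_n/2$. Theorem~\ref{th:PH} gives
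\[
\p[W>x]=a\,\ex^{-\mu x}\sum_{k=0}^\infty\Bigl(-\frac a2\Bigr)^kq_k
\]
for every stationary ergodic $Z$, including long-range dependent ones. For a Markov chain we obtain $\e[W]=2a\varpi_1/(\mu(2+ap_{1,1}))$. With $\varpi_1$ fixed, this decreases in $p_{1,1}$. Negative correlation between successive preparation times therefore lengthens the mean wait here, in line with the alternating examples in \cite{vab}, whereas positive correlation shortens it.

\medskip\noindent
\textbf{Second example.} We show that, for phase-type preparation times of order $N$, the rate $\rho_N$ in Corollary~\ref{cor:memory} is also best possible. Let the service times be zero, and let $B_n$ be Erlang with $N$ phases of rate one if $Z_n=1$. By \eqref{eq:series}, $\e[W]=\sum_j(-1)^j\bar d_jq_j$, where $\bar d_j$ is the value of $d_j$ for $Z\equiv1$.

Put $n=k+2$, and consider two periodic environments with isolated zeros, each shifted uniformly at random. In the first, all runs of ones have length $n$. In the second, their lengths alternate between $n-1$ and $n+1$. In both, zeros have density $1/(n+1)$ and a window of length $n$ contains at most one zero. So $(Z_0,\ldots,Z_{k+1})$ has the same law in both. The two values of $q_j$ differ by
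\[
\frac{(n-1-j)^++(n+1-j)^+-2(n-j)^+}{2n+2},
\]
which is $1/(2n+2)$ for $j=n$ and zero otherwise. The mean waiting times thus differ by $\bar d_{k+2}/(2k+6)$. By Theorem~\ref{th:PH} and \eqref{eq:de}, this equals $\rho_N^{k+o(k)}$.

\section{Preparations depending on the previous service time}\label{s:Levy}
We now consider the second dependence structure. We keep the setting of Section~\ref{s:mod} and assume that
\begin{equation}\label{eq:Levy}
B_{n+1}=C_n+\Lambda_n(A_n).
\end{equation}
Here $C_n\geqslant0$ is a set-up time and $\Lambda_n$ is a L\'evy process. Given $Z$, the three elements $A_n$, $C_n$ and $\Lambda_n$ are independent, with laws that may depend on $(Z_n,Z_{n+1})$. As in \cite{vab}, the L\'evy process need not be increasing, since \eqref{recursion} makes sense for any real $X_n$.

Let $\alpha$ and $\chi$ be the conditional transforms of $A_n$ and $C_n$, and let $\psi$ be the exponent of $\Lambda_n$. For $\re(s)=0$ we have
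\[
\e_Z[\ex^{-sB_{n+1}}\mid A_n=t]=\chi(s)\,\ex^{-\psi(s)t},\qquad\e_Z[\ex^{-sX_n}]=\chi(s)\,\alpha(\psi(s)-s).
\]
In \cite[Theorem~3]{vab}, $Z$ is constant, $A_n$ is exponential, and $\chi$ and $\psi$ are rational.

\subsection{The waiting-time distribution}

\begin{theorem}[General L\'evy dependence]\label{th:Levy}
Assume \eqref{eq:Levy} and $\e[X_0^+]<\infty$.
\begin{enumerate}
\item[(i)] Let $Z$ be constant, and suppose that $X_0$ is not a positive constant. Fix $\mu>0$, and let $h_n$ be given by \eqref{eq:h} with $\e[\ex^{\ii\xi X}]=\chi(-\ii\xi)\,\alpha(\psi(-\ii\xi)+\ii\xi)$. Then $\p[W>x]=\sum_nc_n\ell_n(x)$ in $L^2$, where $(c_n)$ is the unique square-summable solution of
\[
c_n+\sum_{m\geqslant0}h_{m+n+1}\,c_m=\sqrt{2/\mu}\,\sum_{m>n}h_m,\qquad n\geqslant0.
\]
\item[(ii)] Let $Z$ be any stationary ergodic environment. Suppose that, given $Z$, the variables $A_n$ and $C_n$ are of phase type with orders at most $K\geqslant1$ and $N\geqslant0$ respectively. Then $\|H_0\|\leqslant\rho_{N+K}$, the distribution of $W$ is given by \eqref{eq:series}, and
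\[
e_k\leqslant\rho_{N+K}^{\,k-1}\,\e[X_0^+],\qquad k\geqslant1.
\]
No smaller rate is valid for all such models.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{th:Markov} with $M=1$, and use \eqref{eq:h}. It remains to compute $\langle g_0,\ell_n\rangle$. A comparison of Laplace transforms shows that
\[
\int_0^x\bigl(\ell_{m-1}(y)-\ell_m(y)\bigr)\dd y=\sqrt{2/\mu}\;(\ell_0*\ell_{m-1})(x),\qquad m\geqslant1.
\]
Putting $x=X_0^+$ and taking expectations gives $\langle g_0,\ell_{m-1}-\ell_m\rangle=\sqrt{2/\mu}\,h_m$. Now sum over $m>n$, and note that $\langle g_0,\ell_m\rangle\to0$ because $g_0\in L^2$.

(ii) Let $\Xi$ be a L\'evy process and $E$ an independent exponential variable with mean one. We first show that the law of $\Xi(E)$ is in $\cS_1$. This is a consequence of the Wiener--Hopf factorisation, in the form of splitting at the maximum~\cite{gp}; we include the argument. For $\tau>0$, consider the random walk $\Xi(j\tau)$, killed after the geometric number $\lfloor E/\tau\rfloor$ of steps. Let $Y_\tau$ be its maximum and $Y_\tau-V_\tau$ its final position. Cut the path at its strict ascending ladder epochs. The pieces are independent trials, continued until the first one in which killing occurs. Hence $Y_\tau$ is a geometric sum of i.i.d.\ ladder heights. It is independent of the last piece, and so of $V_\tau$. The transform of $Y_\tau$ has the form $(1-p)/(1-p\,\nu(s))$, with $0\leqslant p<1$ and $|\nu(s)|\leqslant1$. Its reciprocal has real part at least one, so $Y_\tau$ is a stage.

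Let $\tau=2^{-m}\to0$. The path of $\Xi$ is right-continuous and almost surely continuous at $E$. So $(Y_\tau,V_\tau)$ converges almost surely to a pair $(Y,V)$ with $Y=\sup_{t\leqslant E}\Xi(t)$ and $Y-V=\Xi(E)$. Independence and the inequality \eqref{eq:stage} pass to the limit, which proves the claim.

Now condition on $Z$, and write $X_0=C_0+\tilde\Lambda(A_0)$ with $\tilde\Lambda(t)=\Lambda_0(t)-t$. By Lemma~\ref{lem:PH}, the law of $A_0$ is a mixture of laws of sums $\sum_{i=1}^K\sigma_i(E_i)$, with independent subordinators $\sigma_i$ and standard exponential variables $E_i$. As $\tilde\Lambda$ has stationary independent increments, the law of $\tilde\Lambda(A_0)$ is the corresponding mixture of laws of $\sum_{i=1}^K\tilde\Lambda_i(\sigma_i(E_i))$, where the $\tilde\Lambda_i$ are independent copies of $\tilde\Lambda$. Each $\tilde\Lambda_i\circ\sigma_i$ is a L\'evy process, so by the claim this law is in $\cS_K$. The law of $C_0$ is in $\cS_N$, and therefore that of $X_0$ is in $\cS_{N+K}$. Lemma~\ref{lem:extremal} gives $\|H_0\|\leqslant\rho_{N+K}<1$. By Lemma~\ref{lem:norm} and Theorem~\ref{th:general}, the input is not rigid, and the series and the error bound follow.

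For sharpness, let $Z$ be constant and $\Lambda_n(t)=2t$, and let $A_n$ and $C_n$ be Erlang with a common rate and with $K$ and $N$ phases. Then $X_n$ is Erlang with $N+K$ phases, and $e_k^{1/k}\to\rho_{N+K}$.
\end{proof}

\subsection{Examples}
Take exponential service times and no set-up times, so that $K=1$ and $N=0$. Provided that $\e[X_0^+]<\infty$, Theorem~\ref{th:Levy} gives $e_k\leqslant2^{1-k}\e[X_0^+]$ for every L\'evy process and every environment. This covers the linear, compound Poisson and Brownian examples of \cite{vab}. It also covers exponents that are not rational, such as $\psi(s)=\log(1+s)$ for a gamma process, and $\psi(s)=1-\ex^{-s}$ for Poisson arrivals of work in units of fixed size.

As a check, let $Z$ be constant and $B_{n+1}=\vartheta A_n$, with $\vartheta>1$ and $\e[A_n]=1$. Then $g_0(x)=\ex^{-x/(\vartheta-1)}$ and $H_0g_0=g_0/2$, so the rate $1/2$ is attained. The series \eqref{eq:series} sums to $\frac23g_0(x)$. Hence $\p[W=0]=1/3$ and $\e[W]=2(\vartheta-1)/3$, which are the values obtained in \cite[Section~3.2]{vab}.

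\begin{thebibliography}{99}
\bibitem{ab} D.~J. Aldous and A.~Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 15(2):1047--1110, 2005.
\bibitem{as} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3(3):467--473, 1987.
\bibitem{blmp} O.~Boxma, A.~L\"opker, M.~Mandjes, and Z.~Palmowski. A multiplicative version of the Lindley recursion. \emph{Queueing Systems}, 98:225--245, 2021. arXiv:2003.00936.
\bibitem{dim} I.~Dimitriou. On a class of multiplicative Lindley-type recursions with Markov-modulated dependencies. arXiv:2508.20495, 2025.
\bibitem{gp} P.~Greenwood and J.~Pitman. Fluctuation identities for L\'evy processes and splitting at the maximum. \emph{Adv. in Appl. Probab.}, 12(4):893--902, 1980.
\bibitem{kn} J.~Keilson and W.~R. Nunn. Laguerre transformation as a tool for the numerical solution of integral equations of convolution type. \emph{Appl. Math. Comput.}, 5:313--359, 1979.
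\bibitem{ls} W.-K. Lam and A.~Sen. Correlation decay for maximum weight matchings on sparse graphs. arXiv:2511.18861, 2025.
\bibitem{loynes} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.
\bibitem{nehari} Z.~Nehari. On bounded bilinear forms. \emph{Ann. of Math.}, 65:153--162, 1957.
\bibitem{oc} C.~A. O'Cinneide. Phase-type distributions and majorization. \emph{Ann. Appl. Probab.}, 1(2):219--227, 1991.
\bibitem{park} B.~C. Park, J.~Y. Park, and R.~D. Foley. Carousel system performance. \emph{J. Appl. Probab.}, 40(3):602--612, 2003.
\bibitem{peller} V.~V. Peller. \emph{Hankel Operators and Their Applications}. Springer, New York, 2003.
\bibitem{v07} M.~Vlasiou. A non-increasing Lindley-type equation. \emph{Queueing Systems}, 56:41--52, 2007.
\bibitem{va05} M.~Vlasiou and I.~J.~B.~F. Adan. An alternating service problem. \emph{Probab. Engrg. Inform. Sci.}, 19(4):409--426, 2005.
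\bibitem{va07} M.~Vlasiou and I.~J.~B.~F. Adan. Exact solution to a Lindley-type equation on a bounded support. \emph{Oper. Res. Lett.}, 35(1):105--113, 2007.
\bibitem{vab} M.~Vlasiou, I.~J.~B.~F. Adan, and O.~J. Boxma. A two-station queue with dependent preparation and service times. \emph{European J. Oper. Res.}, 195(1):104--116, 2009. arXiv:1404.5554.
\bibitem{vz} M.~Vlasiou and B.~Zwart. Time-dependent behaviour of an alternating service queue. \emph{Stochastic Models}, 23(2):235--263, 2007.
\end{thebibliography}

\end{document}
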